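\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Pathwise Analysis of Universal Fisher Information Estimation for Processes with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information rate of a finite-memory source can be estimated from simulated trajectories by differencing divergence estimates based on context-tree weighting (CTW). Shi and Rojas showed that the mean error is of order $n^{-1/4}$ for one-sided differences and $n^{-1/3}$ for central differences. This paper gives a short, self-contained proof of their theorem, with the same estimator and the same finite-sample bounds. An inequality for the CTW weights, valid for every string, reduces the problem to the mean value theorem for a smooth function near its minimum. Probability enters the rate only through the variance of an empirical frequency. The argument also yields their consistency theorem and their rate for the divergence. A separate step shows that the Fisher information bounds hold without their structural assumptions on the context tree.
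\end{abstract}

\begin{IEEEkeywords}
Fisher information, context-tree weighting, Kullback--Leibler divergence, Markov types, individual-sequence bounds.
\end{IEEEkeywords}

\section{Introduction}

The Fisher information matrix (FIM) measures how precisely a parameter can be inferred from data. When a model is accessible only through a simulator, its score is unavailable and the FIM must itself be estimated. One way to do this is to estimate the divergence between the model at a target parameter and at nearby parameters, and then fit a quadratic form. Berisha and Hero~\cite{BH15} developed this method for independent samples. Shi and Rojas~\cite{SR26} extended it to processes with memory. They estimate the Kullback--Leibler (KL) divergence rate by a variant of the method of Cai, Kulkarni and Verd\'u~\cite{CKV06}, which is built on context-tree weighting (CTW)~\cite{WST95}.

The main result of Shi and Rojas is a mean-error bound in terms of the trajectory length $n$ and the step size $\varepsilon$~\cite[Thm.~IV.4]{SR26}. Each divergence estimate is divided by $\varepsilon^2$, so the difficulty is to show that its error is of order $\varepsilon/\sqrt n+\log n/n$, rather than $1/\sqrt n$. Their proof~\cite[App.~E]{SR26}, the only one we know of, splits this error into oracle, redundancy, cross and boundary terms. For the cross term it clips the CTW predictor, conditions on the training path, bounds two prediction moments by martingale and concentration arguments, and then removes the clipping.

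This paper instead treats the estimate as a deterministic function of two empirical distributions, and rests on two observations. First, for every string, the CTW weight of a context times the empirical information lost by stopping at that context is $O(\log n/n)$. The error of the predictor is therefore controlled by the error of the empirical distribution. Second, the entropy and cross-entropy estimates combine into one conditional divergence. This function is smooth and is minimized where the two laws agree, so its slope is $O(\varepsilon)$ at the point of interest.

The tools come from two lines of earlier work. The first compares Krichevsky--Trofimov (KT) and CTW probabilities with maximum likelihoods~\cite{KT81,WST95,CT06,Kon24}, and writes the CTW predictor as a mixture along a path of the tree~\cite{PK24}. An exponential bound on the weight of a context that is too short, obtained by comparing it with its children, appears in~\cite{SR26}. Our weight inequality is a variant that compares it with the leaves below it. The second line studies plug-in estimators by Taylor expansion. Such estimators converge faster where the estimated information vanishes; see Kontoyiannis and Skoularidou~\cite{KS16} for Markov chains. The variance bound, the bias expansion and the least-squares step are standard, and they play the same roles here as in~\cite{SR26}.

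The paper makes three contributions:
\begin{enumerate}
\item An error bound for the CTW divergence estimator that holds for every pair of strings.
\item Short derivations from that bound of the FIM rate, the KL rate and the consistency theorem of~\cite{SR26}. No result of~\cite{SR26} is assumed.
\item A proof that the FIM rate needs none of the topology, occupancy and separation assumptions of~\cite{SR26}.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:method} recall the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} closes the paper. Appendices~\ref{app:aux}--\ref{app:rates} contain the whole of the new proof. Appendix~\ref{app:nogap} is needed only for the third contribution.

\textit{Notation.} Logarithms are to base $e$. We write $\|\cdot\|$ for the largest absolute entry of an array, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The letter $C$ and the symbol $O(\cdot)$ involve deterministic constants that may change from line to line. They may depend on the local model, the working depth and the probing directions, but not on $n$, the perturbation or the data.

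\section{Problem Formulation}
\label{sec:problem}

This section fixes the target quantity and the class of sources. Both are those of~\cite{SR26}.

\subsection{Information Rates}

Let $P_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be the law of a process $(Y_t)$ on a finite alphabet $\mathcal A$ of size $k\ge2$. Let $p_\theta^{(n)}$ be the probability mass function (pmf) of $Y_{1:n}$, and let $J_\theta^{(n)}$ be the covariance of the score $\nabla_\theta\log p_\theta^{(n)}(Y_{1:n})$. For a target parameter $\theta_0$, the \emph{Fisher information rate} and the \emph{KL divergence rate} are
\[
I(\theta_0):=\lim_{n\to\infty}\tfrac1nJ_{\theta_0}^{(n)},
\qquad
\bar D(\theta):=\lim_{n\to\infty}\tfrac1nD\bigl(p_{\theta_0}^{(n)}\,\|\,p_\theta^{(n)}\bigr).
\]

\subsection{Assumptions}

The following conditions are in force throughout, for all $\theta$ in an open neighborhood $\mathcal N$ of $\theta_0$.

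\begin{assumption}[Finite memory]
\label{ass:source}
Under $P_\theta$ the process is stationary and Markov of order at most $L^\star<\infty$.
\end{assumption}

\begin{assumption}[Regularity]
\label{ass:reg}
All transition probabilities are at least a fixed $\delta>0$, and each map $\theta\mapsto\log p_\theta^{(n)}(y_{1:n})$ is of class $C^3$ on $\mathcal N$.
\end{assumption}

\subsection{Problem Statement}

Fix any $\varepsilon_0>0$ such that the closed ball $\mathcal B$ of radius $\varepsilon_0$ about $\theta_0$ lies in $\mathcal N$, and any working depth $L\ge L^\star$. A simulator supplies trajectories of length $n\ge\max(2L,2)$ at chosen points of $\mathcal B$. The task is to bound the error with which the procedure of Section~\ref{sec:method} recovers $I(\theta_0)$. For almost-sure statements, the samples are initial segments of infinite trajectories.

\section{The CTW-Based Estimator}
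\label{sec:method}

This section restates the estimator of~\cite[Algorithms~1 and~2]{SR26} in terms of empirical distributions.

A \emph{context} $s$ is a string of length at most $L$. The letter $w$ always denotes a context of length exactly $L$, and $s\preceq w$ means that $s$ is a suffix of $w$. For a pmf $\mu$ on $\mathcal A^L\times\mathcal A$, put
\[
\mu(s,a):=\sum_{w\succeq s}\mu(w,a),\qquad
\mu(s):=\sum_a\mu(s,a),\qquad
\mu(a\mid s):=\frac{\mu(s,a)}{\mu(s)}.
\]
Terms of zero mass are omitted from sums. Write $p_\theta:=p_\theta^{(L+1)}$ and $T_\theta(a\mid w):=p_\theta(a\mid w)$, abbreviated to $p_0$ and $T_0$ at $\theta_0$. Both are $C^3$ in $\theta$, hence Lipschitz on $\mathcal B$, and
\begin{equation}
p_\theta(w,a)\ge2b,\qquad b:=\tfrac12\delta^{L+1}.
\label{eq:b}
\end{equation}

\subsection{The Fisher Information as a Curvature}

For a pmf $\nu$ on $\mathcal A^L\times\mathcal A$ and a positive transition kernel $T$, define the \emph{conditional divergence}
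\[
K(\nu,T):=\sum_{w,a}\nu(w,a)\log\frac{\nu(a\mid w)}{T(a\mid w)}\;\ge\;0.
\]
The following classical expansion is proved in Appendix~\ref{app:aux}.

\begin{lemma}[Local expansion]
\label{lem:taylor}
Both rates exist, $\bar D(\theta)=K(p_0,T_\theta)$, and $I(\theta_0)$ is positive semidefinite. For unit vectors $u$ and $0<\varepsilon\le\varepsilon_0$,
\begin{equation}
2\bar D(\theta_0+\varepsilon u)=\varepsilon^2u^\top I(\theta_0)u+O(\varepsilon^3).
\label{eq:bias1}
\end{equation}
If $\theta\mapsto T_\theta$ is of class $C^4$ on $\mathcal N$, then also
\begin{equation}
\bar D(\theta_0+\varepsilon u)+\bar D(\theta_0-\varepsilon u)=\varepsilon^2u^\top I(\theta_0)u+O(\varepsilon^4).
\label{eq:bias2}
\end{equation}
\end{lemma}

\subsection{Estimation of the KL Divergence Rate}

\subsubsection{Context-tree weighting}
Put $N:=n-L\ge n/2$. The \emph{type} of a string $x\in\mathcal A^n$ is the pmf
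\[
\mu(w,a):=\tfrac1N\,\#\{t:\ L<t\le n,\ x_{t-L:t-1}=w,\ x_t=a\}.
\]
The KT probability and the KT predictor at a context $s$ are
\[
\KT_s:=\int\prod_a\phi_a^{N\mu(s,a)}\,\mathrm{Dir}(d\phi),
\qquad
q_s(a):=\frac{N\mu(s,a)+1/2}{N\mu(s)+k/2},
\]
where $\mathrm{Dir}$ is the Dirichlet$(\frac12,\dots,\frac12)$ law on the simplex of pmfs on $\mathcal A$. The weighted probabilities are defined from the leaves to the root $\varnothing$ by
\begin{equation}
W_w:=\KT_w,\qquad
W_s:=\tfrac12\KT_s+\tfrac12\prod_{c\in\mathcal A}W_{cs}\quad(|s|<L).
\label{eq:ctw}
\end{equation}

\subsubsection{Frozen scoring}
Let $\beta_s:=\KT_s/(2W_s)$ for $|s|<L$, and let $\beta_w:=1$. The \emph{frozen predictor} built from $x$ is
\begin{equation}
q(a\mid w):=\sum_{s\preceq w}\gamma_s\,q_s(a),
\qquad
\gamma_s:=\beta_s\prod_{s'\prec s}(1-\beta_{s'}),
\label{eq:mixture}
\end{equation}
where $s'$ runs over the proper suffixes of $s$. The weights are positive, and $\sum_{s\preceq w}\gamma_s=1$ by telescoping. In particular $q(a\mid w)\ge1/(2n+k)$.

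Let $z\in\mathcal A^n$ be a second string, with type $\nu$. Its sequential CTW probability $Q(z)$ and its frozen score $\widehat P_x(z)$ are given by
\begin{equation}
\log Q(z)=\log W_\varnothing(z)+O(\log n),
\qquad
\log\widehat P_x(z)=N\sum_{w,a}\nu(w,a)\log q(a\mid w)+O(\log n),
\label{eq:scores}
\end{equation}
where $W_\varnothing(z)$ is computed from $\nu$. The remainders account for the first $L$ symbols, and the convention used for these symbols is immaterial. Indeed, every one-step KT or CTW probability lies in $[1/(2n+k),1]$. Scoring $L$ more symbols, or adding them to the counts of $z$, thus changes the logarithms by $O(\log n)$.

With $z$ simulated at $\theta_0$ and $x$ simulated at $\theta$, the estimate of $\bar D(\theta)$ is
\[
\widehat D_n(\theta):=\tfrac1n\log Q(z)-\tfrac1n\log\widehat P_x(z).
\]

\subsection{Least-Squares Recovery}

Fix unit vectors $u_1,\dots,u_m$ such that the matrices $u_ju_j^\top$ span the symmetric $d\times d$ matrices. This is the full-rank condition of~\cite{SR26}. The one-sided and central measurements are
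\[
v_j^{(1)}:=\frac{2\widehat D_n(\theta_0+\varepsilon u_j)}{\varepsilon^2},
\qquad
v_j^{(2)}:=\frac{\widehat D_n(\theta_0+\varepsilon u_j)+\widehat D_n(\theta_0-\varepsilon u_j)}{\varepsilon^2},
\]
all computed with one reference path $z$. Let $\mathcal R(v)$ be the symmetric matrix $M$ that minimizes $\sum_j(v_j-u_j^\top Mu_j)^2$, and let $\Pi$ be the Frobenius projection onto the positive semidefinite cone. The estimators are
\[
\widehat I^{(i)}_{n,\varepsilon}:=\Pi\bigl(\mathcal R(v^{(i)})\bigr),\qquad i=1,2.
\]

\section{Consistency and Finite-Sample Analysis}
\label{sec:theory}

This section first bounds the divergence error for individual strings. Letting $n\to\infty$ in that bound gives consistency, and taking its expectation gives the rates.

\subsection{A Pathwise Bound}

The information lost by stopping at a context $s$, instead of reading all $L$ past symbols, is
\[
G_s(\mu):=\sum_{w\succeq s}\mu(w)\,D\bigl(\mu(\cdot\mid w)\,\|\,\mu(\cdot\mid s)\bigr)\;\ge\;0.
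\]
For positive $\mu$, it vanishes exactly when $\mu(\cdot\mid w)=\mu(\cdot\mid s)$ for all $w\succeq s$. The next lemma, proved in Appendix~\ref{app:aux}, contains all that is needed about the recursion~\eqref{eq:ctw}. Part (i) is the usual redundancy estimate.

\begin{lemma}[CTW and the type]
\label{lem:ctw}
For every string of length $n$ with type $\mu$:
\begin{enumerate}
\item[(i)] $\log W_\varnothing=N\sum_{w,a}\mu(w,a)\log\mu(a\mid w)+O(\log n)$;
\item[(ii)] $\gamma_s\,G_s(\mu)\le C\log n/n$ for every context $s$.
\end{enumerate}
\end{lemma}

Define the \emph{gap} at $\theta$ by
\[
\kappa(\theta):=\min\bigl(\{1\}\cup\{G_s(p_\theta):G_s(p_\theta)>0\}\bigr).
\]
It is positive at each $\theta$, because there are finitely many contexts. The central estimate is the following, and its proof occupies Appendix~\ref{app:path}.

\begin{lemma}[Pathwise KL error]
\label{lem:path}
Let $\theta\in\mathcal B$ and $\varepsilon=\|\theta-\theta_0\|_2$. Let $x,z\in\mathcal A^n$ be arbitrary strings with types $\mu,\nu$, and set
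\[
\eta:=\|\mu-p_\theta\|+\|\nu-p_0\|+n^{-1/2}.
\]
Then the estimate computed from $x$ and $z$ satisfies
\begin{equation}
\bigl|\widehat D_n(\theta)-\bar D(\theta)\bigr|
\le C\left(\frac{\varepsilon\eta+\eta^2}{\kappa(\theta)^2}+\frac{\log n}{n}+\mathbf 1\{\eta>b\}\log n\right).
\label{eq:path}
\end{equation}
\end{lemma}

The only probabilistic input is the convergence of empirical frequencies. Appendix~\ref{app:rates} proves it, together with the results of the next two subsections.

\begin{lemma}[Convergence of types]
\label{lem:types}
If $x\sim p_\theta^{(n)}$ and $z\sim p_{\theta_0}^{(n)}$, then $\eta\to0$ almost surely, and $\E\eta^2\le C/n$ uniformly in $\theta\in\mathcal B$.
\end{lemma}

\subsection{Consistency}

At a fixed step size only finitely many parameter values are probed, so no uniform control of the gap is needed. This gives~\cite[Thm.~IV.2]{SR26}.

\begin{theorem}[Strong consistency]
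\label{thm:cons}
For $i=1,2$ and each $\varepsilon\in(0,\varepsilon_0]$, there is a deterministic symmetric matrix $E^{(i)}(\varepsilon)$ with $\|E^{(i)}(\varepsilon)\|_F\le C\varepsilon$ such that
\[
\widehat I^{(i)}_{n,\varepsilon}\longrightarrow\Pi\bigl(I(\theta_0)+E^{(i)}(\varepsilon)\bigr)
\quad\text{almost surely as }n\to\infty.
\]
These limits tend to $I(\theta_0)$ as $\varepsilon\downarrow0$.
\end{theorem}

\subsection{Finite-Sample Rate}

\subsubsection{The structural condition}
To apply~\eqref{eq:path} uniformly in $\varepsilon$, we use one consequence of the structural assumptions of~\cite{SR26}.

\begin{assumption}[Uniform gap]
\label{ass:gap}
$\inf_{\theta\in\mathcal B}\kappa(\theta)>0$.
\end{assumption}

\begin{remark}[Relation to the hypotheses of Shi and Rojas]
\label{rem:gap}
Assumptions IV.1 and IV.3 of~\cite{SR26} provide a constant $\kappa_0>0$ with the following property. For each $\theta\in\mathcal N$, and each context $s$ that does not determine the law of the next symbol under $P_\theta$,
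\[
p_\theta(s)\,\mathrm I_\theta\bigl(Y_t;Y_{t-|s|-1}\mid Y_{t-|s|:t-1}=s\bigr)\ge\kappa_0,
\]
where $\mathrm I_\theta$ denotes mutual information. Every $s$ with $G_s(p_\theta)>0$ is such a context, and it has $|s|<L$. By definition,
\[
G_s(p_\theta)=p_\theta(s)\,\mathrm I_\theta\bigl(Y_t;Y_{t-L:t-1}\mid Y_{t-|s|:t-1}=s\bigr).
\]
This is at least $\kappa_0$, since $Y_{t-|s|-1}$ is a coordinate of $Y_{t-L:t-1}$. Hence the hypotheses of~\cite{SR26} imply Assumption~\ref{ass:gap} above.
\end{remark}

\subsubsection{The KL and FIM rates}
By Remark~\ref{rem:gap}, the next two statements contain~\cite[Prop.~IV.3]{SR26} and~\cite[Thm.~IV.4]{SR26}, respectively.

\begin{proposition}[Local KL rate]
\label{prop:kl}
Under Assumption~\ref{ass:gap}, for all unit vectors $u$ and all $\varepsilon\in(0,\varepsilon_0]$,
\[
\E\bigl|\widehat D_n(\theta_0+\varepsilon u)-\bar D(\theta_0+\varepsilon u)\bigr|
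\le C\left(\frac{\varepsilon}{\sqrt n}+\frac{\log n}{n}\right).
\]
\end{proposition}

\begin{theorem}[Mean-error FIM rate]
\label{thm:rate}
Under Assumption~\ref{ass:gap}, the following hold for all $\varepsilon\in(0,\varepsilon_0]$ and all $n\ge\max(2L,2)$.
\begin{enumerate}
\item[(a)] For one-sided differences,
\[
\E\bigl\|\widehat I^{(1)}_{n,\varepsilon}-I(\theta_0)\bigr\|_F
\le C\left(\frac1{\varepsilon\sqrt n}+\frac{\log n}{n\varepsilon^2}+\varepsilon\right).
\]
The right side is $O(n^{-1/4})$ when $\varepsilon\asymp n^{-1/4}$.
\item[(b)] For central differences, if $\theta\mapsto T_\theta$ is of class $C^4$ on $\mathcal N$,
\[
\E\bigl\|\widehat I^{(2)}_{n,\varepsilon}-I(\theta_0)\bigr\|_F
\le C\left(\frac1{\varepsilon\sqrt n}+\frac{\log n}{n\varepsilon^2}+\varepsilon^2\right).
\]
The right side is $O(n^{-1/3})$ when $\varepsilon\asymp n^{-1/6}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Depth and independence]
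The theorem holds at every depth $L\ge L^\star$, with a constant that may depend on $L$, as do the constants in~\cite[App.~E]{SR26}. The proof uses only the marginal law of each trajectory. The trajectories, which are independent in~\cite{SR26}, may therefore be coupled in any way, for instance through common random numbers.
\end{remark}

\subsection{Removing the Structural Condition}

A uniform gap can fail in very simple models. Consider the binary chain of~\cite[Sec.~V-A]{SR26}, which repeats its last symbol with probability $1/(1+e^{-\theta})$. It is memoryless at $\theta_0=0$ and has order one elsewhere, so $G_\varnothing(p_\theta)$ takes arbitrarily small positive values near $\theta_0$. The FIM rate nevertheless survives.

\begin{theorem}[FIM rate without a gap]
\label{thm:nogap}
The conclusions of Theorem~\ref{thm:rate} hold without Assumption~\ref{ass:gap}.
\end{theorem}

Appendix~\ref{app:nogap} shows that dropping the assumption adds at most $O(\varepsilon^4)$ to the mean KL error. After division by $\varepsilon^2$, this is absorbed by the bias term of either scheme.

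\section{Conclusion}
\label{sec:conclusion}

The guarantees of Shi and Rojas follow from one deterministic inequality and the variance of an empirical frequency. The inequality combines a bound on the CTW weights with the flatness of the conditional divergence at its minimum. The same bound on the weights shows that the $n^{-1/3}$ rate persists when the memory structure changes at the target parameter. The analysis keeps the alphabet and the working depth fixed. It does not give constants independent of the depth, and it does not cover sources with infinite memory.

\appendices

\section{Deterministic Auxiliary Lemmas}
\label{app:aux}

This appendix establishes the local expansion and the two properties of CTW.

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
The chain rule and stationarity give
\[
D\bigl(p_{\theta_0}^{(n)}\,\|\,p_\theta^{(n)}\bigr)
=D\bigl(p_{\theta_0}^{(L)}\,\|\,p_\theta^{(L)}\bigr)+(n-L)\,K(p_0,T_\theta).
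\]
The Hessian of the left side at $\theta_0$ is $J_{\theta_0}^{(n)}$, as one sees by differentiating $\sum_yp_\theta^{(n)}(y)=1$ twice. Divide the identity and its Hessian by $n$, and let $n\to\infty$. This gives $\bar D(\theta)=K(p_0,T_\theta)$ and $I(\theta_0)=\nabla^2\bar D(\theta_0)$.

The function $\bar D$ is as smooth as $T_\theta$, and it attains its minimum value $0$ at $\theta_0$. Its gradient there is zero and its Hessian is positive semidefinite. Taylor's theorem on the compact ball $\mathcal B$ gives~\eqref{eq:bias1}. In the $C^4$ case the cubic terms at $\pm\varepsilon u$ cancel, which gives~\eqref{eq:bias2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ctw}]
Introduce the maximized log-likelihoods
\[
\ell_s:=N\sum_a\mu(s,a)\log\mu(a\mid s),
\qquad
\ell_s^\ast:=\sum_{w\succeq s}\ell_w=\ell_s+NG_s(\mu)\ge\ell_s.
\]

\emph{Step 1 (KT probabilities).} We have
\begin{equation}
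n^{-C}e^{\ell_s}\le\KT_s\le e^{\ell_s}.
\label{eq:kt}
\end{equation}
This is trivial if $\mu(s)=0$. Otherwise $e^{\ell_s}$ is the maximum of the integrand defining $\KT_s$, which gives the upper bound. The pmfs $\phi$ with $\phi_a\ge(1-1/n)\mu(a\mid s)$ for all $a$ form a copy of the simplex scaled by $1/n$. On this set the integrand is at least $(1-1/n)^ne^{\ell_s}\ge e^{\ell_s}/4$. The Dirichlet density is bounded below by a positive constant, so the set has mass at least a constant times $n^{-(k-1)}$. Since $n\ge2$, the lower bound follows.

\emph{Step 2 (weighted probabilities).} By induction from the leaves,
\begin{equation}
n^{-C}e^{\ell_s^\ast}\le W_s\le e^{\ell_s^\ast}.
\label{eq:W}
\end{equation}
At a leaf this is~\eqref{eq:kt}. At any other context, $\prod_cW_{cs}$ obeys such bounds because $\ell_s^\ast=\sum_c\ell_{cs}^\ast$, and $0\le\KT_s\le e^{\ell_s}\le e^{\ell_s^\ast}$. So~\eqref{eq:ctw} gives~\eqref{eq:W}, with a larger $C$. The case $s=\varnothing$ is part (i).

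\emph{Step 3 (weights).} By~\eqref{eq:mixture}, \eqref{eq:kt} and~\eqref{eq:W},
\[
\gamma_s\le\KT_s/W_s\le n^Ce^{-NG_s(\mu)}.
\]
Taking logarithms and multiplying by $\gamma_s\in(0,1]$ gives
\[
N\gamma_sG_s(\mu)\le C\gamma_s\log n+\gamma_s\log(1/\gamma_s)\le C\log n+1,
\]
which proves part (ii).
\end{proof}

\section{Proof of the Pathwise Bound}
\label{app:path}

This appendix expresses the estimate through $K$, locates the frozen predictor, and applies the mean value theorem.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
\emph{Step 1 (the estimate is a conditional divergence).} Apply Lemma~\ref{lem:ctw}(i) to $z$ and substitute in~\eqref{eq:scores}. The result is $n\widehat D_n(\theta)=NK(\nu,q)+O(\log n)$. Since $0\le K(\nu,q)\le\log(2n+k)$ and $n-N=L$,
\begin{equation}
\widehat D_n(\theta)=K(\nu,q)+O(\log n/n).
\label{eq:reduce}
\end{equation}
Also $0\le\bar D(\theta)\le\log(1/\delta)$. The error is thus always $O(\log n)$, which settles the case $\eta>b$.

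Assume from now on that $\eta\le b$. Let $\mathcal P$ be the set of pmfs on $\mathcal A^L\times\mathcal A$ with all entries at least $b$, and let $\mathcal T$ be the set of transition kernels with all entries at least $b$. Both sets are compact and convex, and $\mu,\nu,p_\theta,p_0\in\mathcal P$ by~\eqref{eq:b}. The maps $\mu\mapsto\mu(a\mid s)$ and $\mu\mapsto G_s(\mu)$ are smooth, hence Lipschitz, on $\mathcal P$.

\emph{Step 2 (the predictor is close to $T_\theta$).} The number $q_s(a)$ is a convex combination of $\mu(a\mid s)\ge b$ and $1/k\ge b$, with weight $O(1/n)$ on the latter. Hence $q\in\mathcal T$, and
\begin{equation}
q(a\mid w)=\sum_{s\preceq w}\gamma_s\,\mu(a\mid s)+O(1/n).
\label{eq:q}
\end{equation}
Replacing $\mu$ by $p_\theta$ gives
\[
q(a\mid w)-T_\theta(a\mid w)=\sum_{s\preceq w}\gamma_s\bigl[p_\theta(a\mid s)-p_\theta(a\mid w)\bigr]+O(\eta).
\]
If $G_s(p_\theta)=0$, the bracket vanishes. Otherwise Lemma~\ref{lem:ctw}(ii) and $\log n/n\le\eta$ give
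\[
\kappa(\theta)\,\gamma_s\le\gamma_sG_s(p_\theta)\le\gamma_sG_s(\mu)+C\eta=O(\eta).
\]
Therefore
\begin{equation}
\|q-T_\theta\|\le C\eta/\kappa(\theta).
\label{eq:close}
\end{equation}

\emph{Step 3 (the divergence is flat near its minimum).} Regard $K$ as a function on $\mathcal P\times\mathcal T$, with derivatives taken within the affine hull of that set. It is smooth and nonnegative, and it vanishes at $(p_0,T_0)$, which is a relative interior point by~\eqref{eq:b}. Its gradient is therefore zero at that point. Since its Hessian is bounded, the norm of its gradient at any other point is at most $C$ times the distance to $(p_0,T_0)$.

Let $T\in\mathcal T$ and $\rho:=\|\nu-p_0\|+\|T-T_\theta\|$. Because $\|T_\theta-T_0\|\le C\varepsilon$, the segment from $(p_0,T_\theta)$ to $(\nu,T)$ stays within $C\varepsilon+\rho$ of $(p_0,T_0)$. The mean value theorem gives
\begin{equation}
\bigl|K(\nu,T)-K(p_0,T_\theta)\bigr|\le C(\varepsilon+\rho)\rho.
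\label{eq:mvt}
\end{equation}
Take $T=q$, for which $\rho\le C\eta/\kappa(\theta)$ by~\eqref{eq:close}. Since $K(p_0,T_\theta)=\bar D(\theta)$ and $\kappa(\theta)\le1$, the bounds~\eqref{eq:reduce} and~\eqref{eq:mvt} give~\eqref{eq:path}.
\end{proof}

\section{Proofs of Consistency and of the Rates}
\label{app:rates}

This appendix applies the pathwise bound to simulated trajectories.

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Under $P_\theta$, the blocks $V_t:=Y_{t-L:t}$ form a stationary Markov chain with marginal $p_\theta$. Each of its $(L+1)$-step transition probabilities is at least $\delta^{L+1}=2b$. By Doeblin's argument, $L+1$ steps contract total variation distance by a factor of at most $1-2b$. Hence, for each block $y\in\mathcal A^{L+1}$ and each $j\ge0$,
\[
\bigl|\operatorname{Cov}\bigl(\mathbf 1\{V_t=y\},\mathbf 1\{V_{t+j}=y\}\bigr)\bigr|\le(1-2b)^{\lfloor j/(L+1)\rfloor}.
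\]
The entry $\mu(y)$ is an average of $N$ such indicators. It has mean $p_\theta(y)$ and, by summing the covariances, variance at most $(L+1)/(bN)$. The same holds for $\nu$ with $\theta=\theta_0$. Summing over $y$ gives $\E\eta^2\le C/n$. The almost-sure statement is the ergodic theorem for irreducible finite chains.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Lemma~\ref{lem:types} gives $\E\eta\le C/\sqrt n$ and $\Pr(\eta>b)\le\E\eta^2/b^2\le C/n$. Now take expectations in~\eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cons} and~\ref{thm:rate}]
Let $v_j^\star:=u_j^\top I(\theta_0)u_j$, and let $\bar v^{(i)}$ be the vector $v^{(i)}$ with $\bar D$ in place of $\widehat D_n$. By the spanning condition, $\mathcal R$ is linear and $\mathcal R(v^\star)=I(\theta_0)$. The map $\Pi$ fixes $I(\theta_0)$, and it is $1$-Lipschitz because it is the projection onto a closed convex set. By Lemma~\ref{lem:taylor}, $\|\bar v^{(i)}-v^\star\|=O(\varepsilon)$ for $i=1,2$, and $\|\bar v^{(2)}-v^\star\|=O(\varepsilon^2)$ in the $C^4$ case.

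\emph{Step 1 (consistency).} For fixed $\varepsilon$, Lemmas~\ref{lem:path} and~\ref{lem:types} give $v^{(i)}\to\bar v^{(i)}$ almost surely. Theorem~\ref{thm:cons} follows with $E^{(i)}(\varepsilon):=\mathcal R(\bar v^{(i)}-v^\star)$.

\emph{Step 2 (rates).} The properties of $\mathcal R$ and $\Pi$ give
\begin{equation}
\E\bigl\|\widehat I^{(i)}_{n,\varepsilon}-I(\theta_0)\bigr\|_F
\le C\sum_{j=1}^m\E\bigl|v_j^{(i)}-\bar v_j^{(i)}\bigr|+C\,\|\bar v^{(i)}-v^\star\|.
\label{eq:assembly}
\end{equation}
By Proposition~\ref{prop:kl}, each summand is at most $C\varepsilon^{-2}(\varepsilon/\sqrt n+\log n/n)$. This proves both bounds of Theorem~\ref{thm:rate}, and substituting the stated step sizes gives the exponents.
\end{proof}

\section{Proof of the Rate Without a Gap}
\label{app:nogap}

This appendix replaces the bound~\eqref{eq:close} by a direct comparison of CTW with the plug-in estimator. The constants may depend on the single positive number $\kappa(\theta_0)$.

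\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Keep the notation of Appendix~\ref{app:path}, assume $\eta\le b$, and put $\lambda:=\log n/n$. The empirical kernel $\widehat T(a\mid w):=\mu(a\mid w)$ lies in $\mathcal T$ and is within $O(\eta)$ of $T_\theta$. By~\eqref{eq:mvt},
\begin{equation}
K(\nu,\widehat T)=\bar D(\theta)+O(\varepsilon\eta+\eta^2).
\label{eq:plugin}
\end{equation}
It remains to compare $K(\nu,\widehat T)$ with $K(\nu,q)$.

\emph{Step 1 (linearization).} For $w\succeq s$, define
\[
h_s(w,a):=1-\frac{\mu(a\mid w)}{\mu(a\mid s)},
\qquad
H_s:=\max_{w\succeq s,\,a}|h_s(w,a)|.
\]
Pinsker's inequality and $\log(1-h)\le-h$ give, respectively, the two bounds
\[
2b^3H_s^2\le G_s(\mu)\le H_s.
\]
So $\gamma_sH_s^2=O(\lambda)$ by Lemma~\ref{lem:ctw}(ii). Since $1-h_s\ge b$, we have $(1-h_s)^{-1}=1+h_s+O(H_s^2)$, and~\eqref{eq:q} becomes
\[
\frac{q(a\mid w)}{\mu(a\mid w)}=1+\sum_{s\preceq w}\gamma_sh_s(w,a)+O(\lambda).
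\]
The ratio is at least $b$, and the square of the sum is $O(\lambda)$ by Jensen's inequality. The logarithm of the ratio therefore equals the sum up to $O(\lambda)$. Averaging over $\nu=p_0+O(\eta)$ gives
\begin{equation}
K(\nu,\widehat T)-K(\nu,q)=\sum_s\gamma_s\bigl(S_s+O(\eta H_s)\bigr)+O(\lambda),
\qquad
S_s:=\sum_{w\succeq s}\sum_ap_0(w,a)\,h_s(w,a).
\label{eq:linear}
\end{equation}

\emph{Step 2 (double centering).} With $r:=\|\mu-p_0\|$, we claim that
\begin{equation}
|S_s|\le CH_s\,(H_s+r^2).
\label{eq:S}
\end{equation}
If $G_s(p_0)>0$, then $\kappa(\theta_0)\le G_s(p_0)\le G_s(\mu)+Cr\le H_s+Cr$. Thus $H_s+r^2$ is bounded below by a positive constant, and~\eqref{eq:S} follows from $|S_s|\le H_s$.

If $G_s(p_0)=0$, then $p_0(w,a)=p_0(w)\,p_0(a\mid s)$ for all $w\succeq s$. By its definition, $h_s$ is centered in each variable:
\[
\sum_a\mu(a\mid s)\,h_s(w,a)=0,
\qquad
\sum_{w\succeq s}\mu(w)\,h_s(w,a)=0.
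\]
Consequently
\[
S_s=\sum_{w\succeq s}\sum_a\bigl[p_0(w)-\mu(w)\bigr]\bigl[p_0(a\mid s)-\mu(a\mid s)\bigr]h_s(w,a)=O(r^2H_s),
\]
and~\eqref{eq:S} holds in this case too.

\emph{Step 3 (assembly).} From $r\le C\varepsilon+\eta$ and $\eta\le1$ we get $r^2\le C(\varepsilon^2+\eta)$. Each summand in~\eqref{eq:linear} is thus at most, in absolute value,
\[
C\gamma_sH_s\,(H_s+\eta+\varepsilon^2)\le C\bigl(\gamma_sH_s^2+\eta^2+\varepsilon^4\bigr)\le C\bigl(\lambda+\eta^2+\varepsilon^4\bigr).
\]
Combine this with~\eqref{eq:reduce} and~\eqref{eq:plugin}, and use the $O(\log n)$ bound on the error when $\eta>b$. For all strings $x$ and $z$,
\[
\bigl|\widehat D_n(\theta)-\bar D(\theta)\bigr|
\le C\bigl(\varepsilon\eta+\eta^2+\lambda+\varepsilon^4+\mathbf 1\{\eta>b\}\log n\bigr).
\]
By Lemma~\ref{lem:types}, the expectation of the right side is at most $C(\varepsilon/\sqrt n+\log n/n+\varepsilon^4)$. In~\eqref{eq:assembly} the new term contributes $O(\varepsilon^2)$, which both bounds of Theorem~\ref{thm:rate} absorb because $\varepsilon\le\varepsilon_0$.
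\end{proof}

\end{document}
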